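# Solution Sets under Hölder Metric Subregularity: Structure and Application

Claude

*Autonomous unpublished manuscript*

**Abstract** Contingent derivatives of order $k$ describe the tangents to the solution set of a generalized equation $0\in F(u)+\Gamma(u)$ when a local error bound with exponent $1/k$ holds. We show that this error bound also controls the solution set itself, provided that the spaces are finite-dimensional, $F$ is of class $C^k$, and $\Gamma$ has a closed semialgebraic (for instance, polyhedral) graph. Near the reference solution, the solution set contains a $C^1$ manifold of some dimension $d$ and is covered by finitely many Lipschitz graphs of the same dimension. Their number and their Lipschitz constants are bounded in terms of $k$ and $\Gamma$ alone. In particular, the solution set locally has integer Hausdorff dimension, and positive finite measure in that dimension. Moreover, it is a $C^1$ manifold near each point of a dense open subset. The pairing of smoothness and exponent is sharp: with $C^{k-1,1}$ data, or with any smaller exponent, every nonempty closed set occurs as a solution set. Applications concern complementarity systems, minimizers under Hölder growth, and perturbed generalized equations.

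**Keywords** Generalized Equation · Hölder Metric Subregularity · Contingent Derivative · Nonisolated Solutions · Lipschitz Graph · Hausdorff Measure · Semialgebraic Mapping

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 90C33 · 28A75 · 14P10

## 1 Introduction

Lyusternik's theorem says two things about a regular equation: it identifies the tangents to the solution set, and it says that this set is a manifold. The first statement has been extended far into the degenerate case. For a generalized equation
$$0\in F(u)+\Gamma(u), \tag{1}$$
square-root metric subregularity suffices to identify the tangents with the zeros of a second-order contingent derivative [15], and Jelitte [10] computed these zeros explicitly for smooth $F$ and polyhedral $\Gamma$. The second statement has counterparts under nondegeneracy conditions such as 2-regularity, see, e.g., [5]. It is much less clear what remains of it under the error bound alone. Indeed, a twice differentiable equation can satisfy the square-root error bound, and have a full tangent cone, at an accumulation point of a countable solution set (Example 1).

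In this paper we give a counterpart of the second statement that needs no nondegeneracy condition. Suppose that $F$ is of class $C^k$, that $\Gamma$ has a closed semialgebraic graph, and that an error bound with exponent $1/k$ holds near a solution. Let $d$ be the largest dimension of a tangent cone at the solutions in a small neighborhood. We prove that, locally:

- the solution set splits into finitely many pieces, each locally contained in a $C^1$ manifold, along which the tangent cone varies continuously (Theorem 1);
- the solution set is a $C^1$ manifold near each point of a dense open subset, and dimension $d$ occurs among these manifolds (Theorem 2);
- the solution set is covered by at most $N$ Lipschitz graphs of dimension $d$, where $N$ depends only on $k$ and $\Gamma$ (Theorem 3).

Thus the tangent cones computed in [10] determine the dimension of the solution set when $F$ is of class $C^2$, and this set obeys the same kind of volume bound as an algebraic set. For $C^2$ data, the square root turns out to be the weakest Hölder exponent that restricts the solution set at all.

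The closest earlier result that we know is Thom's theorem [19,20]: the zero set of finitely many $C^\infty$ functions that satisfy a Łojasiewicz inequality has a dense open set of smooth points. Theorem 2 extends it to generalized equations and to minimal smoothness. Theorem 3 and the resulting measure bound are, to our knowledge, new even for $C^\infty$ equations. Further relations to the literature are discussed in Remarks 1–3.

Section 2 collects tools from semialgebraic geometry and a combinatorial lemma. The structure theorems are proved in Section 3, which ends with examples on their sharpness. Applications follow in Section 4.

Norms are Euclidean, $\mathscr B_r(x)$ is a closed ball, $\mathscr B_r:=\mathscr B_r(0)$, and the distance to the empty set is $+\infty$. We write $T_A(x)$ for the contingent cone and $\mathcal H^d$ for Hausdorff measure. The *lineality space* of a cone $T$ is the subspace $\operatorname{lin}T:=\{v\mid T+v=T\}$. A *$d$-dimensional $N$-Lipschitz graph* is a set $\{\xi+\varphi(\xi)\mid\xi\in L\}$, where $L$ is a $d$-dimensional subspace and $\varphi:L\to L^\perp$ is $N$-Lipschitz; for $d=0$ it is a point. Finally, $\nu(A,s)$ is the least number of closed balls of radius $s$ that cover $A\subset\mathbb R^n$. Note that $\nu(A,s)\le(2R+1)^n\nu(A,Rs)$ for $R\ge1$.

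## 2 Preliminaries

Throughout, $k\ge1$ is an integer, $F:\mathbb R^n\to\mathbb R^m$, $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$, and $\mathrm{SOL}$ is the solution set of (1).

**Definition 1** The mapping $F+\Gamma$ is *metrically subregular of order $1/k$* at $u^*\in\mathrm{SOL}$ if there are $c>0$ and an open neighborhood $U$ of $u^*$ such that
$$\operatorname{dist}[u,\mathrm{SOL}]\le c\cdot\operatorname{dist}[0,F(u)+\Gamma(u)]^{1/k}\qquad\forall u\in U. \tag{2}$$

A set is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. Mappings and families of sets are semialgebraic if their graphs are. We use the following standard facts [4,6].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In a semialgebraic family, the dimension is a semialgebraic function of the parameter.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
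- **(S3)** The number of connected components is bounded in a semialgebraic family.
- **(S4)** The domain of a semialgebraic mapping has a finite partition into semialgebraic analytic submanifolds on which the mapping is analytic.
- **(S5)** For a semialgebraic $f:(0,1)\times S\to[0,\infty)$ there is a finite set of rationals such that, for each $a\in S$, either $f(t,a)=0$ for all small $t$, or $t^{-q}f(t,a)$ has a finite positive limit as $t\searrow0$ for some $q$ in that set.

**Lemma 1** *Let $S$ be a semialgebraic set.*

*(a) Let $f:(0,1)\times S\to[0,\infty)$ be semialgebraic, with $f(t,a)\to0$ as $t\searrow0$ for each $a$. Then $S$ has a finite semialgebraic partition such that the convergence is uniform on compact subsets of each part.*

*(b) Let $\theta:S\times[0,1]^p\to(0,\infty)$ be semialgebraic. Then there is $\gamma>0$ such that, for each $a\in S$, some cube $Q\subset[0,1]^p$ of side $\gamma$ satisfies $\sup_Q\theta(a,\cdot)\le\frac32\inf_Q\theta(a,\cdot)$.*

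*Proof* (a): By (S5) and (S2), there are a rational $q>0$ and a semialgebraic $\tau:S\to(0,1)$ with $f(t,a)\le t^q$ for $t<\tau(a)$. Partition $S$ so that $\tau$ is continuous on each part.

(b): The case $p=0$ is trivial. If the claim fails, (S2) gives a semialgebraic curve $a(t)$, $t\in(0,1)$, such that no cube of side $t$ works for $a(t)$. Put $f(t,z):=\theta(a(t),z)$. By (S5), $[0,1]^p$ is a finite union of semialgebraic sets, on each of which $t^{-q}f(t,z)\to g(z)>0$ with a fixed $q$. By (a) and (S4), there is a cube on which $q$ is fixed, $g$ is continuous, and the convergence is uniform. On a smaller fixed cube, $\sup f(t,\cdot)\le\frac32\inf f(t,\cdot)$ for all small $t$. This contradicts the choice of $a(t)$. □

The next lemma is a version of the entropy estimates of Vitushkin, Ivanov and Yomdin, see [22]. For $I\subset\{1,\dots,n\}$, let $\mu_I(A)$ be the Lebesgue measure of the projection of $A$ to $\mathbb R^I$, with $\mu_\varnothing(A):=1$.

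**Lemma 2** *For a semialgebraic family of nonempty compact sets $A\subset\mathbb R^n$, there is $C_1\ge1$ such that*
$$\max_I\mu_I(A)(2s)^{-|I|}\le\nu(A,s)\le C_1\max_I\mu_I(A)s^{-|I|}\qquad\forall s>0.$$

*Proof* The lower bound follows by projecting a cover. For the upper bound, let $D$ bound the number of components of the sections of $A$ by translates of coordinate subspaces. Consider a grid of closed cubes of side $s':=s/\sqrt n$.

In each cube that meets $A$, choose a face of least dimension that meets $A$. Its relative boundary misses $A$, so the face contains a whole component of the section of $A$ by its affine hull. That hull is the fiber over a node of the projected grid in some $\mathbb R^I$, and this node lies in the projection of $A$. A component lies in at most $2^n$ cubes. Hence at most $2^nD\sum_In_I$ cubes meet $A$, where $n_I$ counts the nodes in the projection of $A$ to $\mathbb R^I$. The average of $n_I$ over all translates of the grid is $\mu_I(A)(s')^{-|I|}$, and each cube lies in a ball of radius $s$. □

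The last lemma of this section produces Lipschitz graphs. Its proof adapts the coding idea of Jones [11]. A similar hypothesis is used in [13] to find one large piece of a Lipschitz graph.

**Lemma 3** *Let $\pi:\mathbb R^n\to\mathbb R^d$ be linear with $\|\pi\|\le n+1$, and let $\sigma\in(0,1]$ and $E\subset\mathbb R^n$. Suppose that, for each $x\in E$, the set*
$$\{\|y-x\|\mid y\in E\setminus\{x\},\ \|\pi(y-x)\|\le\sigma\|y-x\|\}$$
*is covered by $D$ intervals of the form $[\theta,2\theta]$. Then $E$ is a union of finitely many sets, whose number is bounded in terms of $n,D,\sigma$, and on each of which $\|\pi(y-x)\|\ge\frac\sigma2\|y-x\|$.*

*Proof* Put
$$C:=\{h\mid1\le\|h\|\le2,\ \|\pi h\|\le\tfrac\sigma2\|h\|\},\qquad\eta:=\sigma/(2n+4).$$
Every $h$ with $\operatorname{dist}[h,C]\le\eta$ satisfies $\frac12\le\|h\|\le4$ and $\|\pi h\|\le\sigma\|h\|$. Hence, for $x\in E$ and $0\le s\le\eta$, the set
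$$J_s(x):=\{j\in\mathbb Z\mid\exists y\in E:\ \operatorname{dist}[2^{-j}(y-x),C]\le s\}$$
has at most $5D$ elements. It increases with $s$. So, with $\tau:=\eta/(5D+1)$, there is $i=i(x)\in\{0,\dots,5D\}$ such that
$$J_{i\tau}(x)=J_{(i+1)\tau}(x)=:J(x).$$

Fix an integer $b$ with $2^{-b}\le\tau$. Let $\chi(u)$ be the vector of residues of $\lfloor nu_1\rfloor,\dots,\lfloor nu_n\rfloor$ modulo $2n+1$. Then $\chi(u)\ne\chi(v)$ whenever $1\le\|u-v\|\le2$. The *label* of $x$ consists of $i(x)$ and the list of pairs
$$\big(j\bmod(b+1),\ \chi(2^{-j}x)\big),\qquad j\in J(x),$$
in decreasing order of $j$. The number of labels is bounded in terms of $n,D,\sigma$.

Suppose that $x,y$ have the same label and $\|\pi(y-x)\|<\frac\sigma2\|y-x\|$. Choose $j_0$ with $2^{-j_0}(y-x)\in C$. As $C=-C$, we have $j_0\in J(x)\cap J(y)$.

For $j>j_0+b$ we have $2^{-j}\|y-x\|\le\tau$. Thus $j\in J_{i\tau}(x)$ implies $j\in J_{(i+1)\tau}(y)$, and likewise with $x,y$ interchanged. So $J(x)$ and $J(y)$ have the same elements above $j_0+b$. The following elements, down to $j_0$, lie in $[j_0,j_0+b]$ and are therefore determined by their residues. Consequently, $j_0$ has the same position in both lists. This gives $\chi(2^{-j_0}x)=\chi(2^{-j_0}y)$, a contradiction. □

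## 3 Structure of the Solution Set

In Sections 3.1–3.3 we make the following assumption.

**(A)** *$F$ is of class $C^k$, $\operatorname{gph}\Gamma$ is closed and semialgebraic, and (2) holds on an open set $U$.*

The set $\mathrm{SOL}$ is then closed. We put $X:=\mathrm{SOL}\cap U$ and $T(x):=T_{\mathrm{SOL}}(x)$.

Let $\mathscr A$ be the semialgebraic set of pairs $a=(x,P)$, where $P:\mathbb R^n\to\mathbb R^m$ is a polynomial of degree at most $k$ and $0\in P(0)+\Gamma(x)$. For $a\in\mathscr A$ and $\kappa>0$, define
$$\begin{aligned}
\rho_a(h)&:=\operatorname{dist}[0,P(h)+\Gamma(x+h)],\\
Y(a,\kappa)&:=\{h\mid\rho_a(h)\le\kappa\|h\|^k\},\\
T_a&:=\{w\mid\exists t_i\searrow0,\ \exists w_i\to w:\ t_i^{-k}\rho_a(t_iw_i)\to0\}.
\end{aligned}$$
The closed cone $T_a$ is the zero set of the $k$th-order contingent derivative of $P+\Gamma(x+\cdot)$ at $(0,0)$. Both $Y(a,\kappa)$ and $T_a$ contain $0$, and they form semialgebraic families that depend only on $k$ and $\Gamma$.

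For $x\in X$, let $P_x$ be the Taylor polynomial of order $k$ of $F(x+\cdot)$ at $0$. The mapping $x\mapsto a(x):=(x,P_x)\in\mathscr A$ is continuous.

### 3.1 A Finite Partition by Tangent Cones

The equality $T(x)=T_{a(x)}$ below is essentially known, see [15, Proposition 34] and [10, Theorem 4]. What we need is its uniformity in $x$.

**Lemma 4** *For all $x\in X$, it holds that $T(x)=T_{a(x)}$. Moreover, $\mathscr A$ has a finite partition into analytic submanifolds $S$, depending only on $k$ and $\Gamma$, with the following properties.*

*(a) On each $S$, the dimensions of $T_a$ and $\operatorname{lin}T_a$ are constant, and the orthogonal projector onto $\operatorname{lin}T_a$ is analytic in $a$.*

*(b) Put $X_S:=\{x\in X\mid a(x)\in S\}$. If $x_i,x\in X_S$, $x_i\to x$, $t_i\searrow0$ and $w_i\to w$, then*
$$t_i^{-1}\operatorname{dist}[x_i+t_iw_i,\mathrm{SOL}]\to\operatorname{dist}[w,T(x)]. \tag{3}$$

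*Proof* Consider the semialgebraic functions with values in $[0,1]$ given by
$$\begin{aligned}
f(s,a)&:=\sup\{\operatorname{dist}[w,T_a]\mid\|w\|\le1,\ 0<t\le s,\ \rho_a(tw)\le st^k\},\\
g(t,a)&:=\sup_{w\in T_a\cap\mathscr B_1}\ \inf_{w'}\big(\|w'-w\|+t^{-k}\rho_a(tw')\big).
\end{aligned}$$
Fix $a$. Compactness and the definition of $T_a$ give $f(s,a)\to0$ as $s\searrow0$. For $w\in T_a$, the infimum in the definition of $g$ is semialgebraic in $t$ and has lower limit $0$, so it tends to $0$. It is also $1$-Lipschitz in $w$, whence $g(t,a)\to0$. Apply Lemma 1 (a) to $f+g$, and refine the partition by (S1) and (S4) to obtain (a).

Let $\Omega\subset X_S$ be compact. Then $f$ and $g$ tend to $0$ uniformly on $a(\Omega)$. There is also $\omega(t)\to0$ such that $\|F(x+h)-P_x(h)\|\le\omega(t)t^k$ for $x\in\Omega$ and $\|h\|\le3t$. Put $Z_{x,t}:=(\mathrm{SOL}-x)/t$, and let $t$ be small.

If $w\in Z_{x,t}\cap\mathscr B_1$, then $\rho_{a(x)}(tw)\le\omega(t)t^k$, so
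$$\operatorname{dist}[w,T_{a(x)}]\le f(\max\{t,\omega(t)\},a(x)).$$
If $w\in T_{a(x)}\cap\mathscr B_1$, put $\beta:=g(t,a(x))+t$ and choose $w'$ with $\|w'-w\|+t^{-k}\rho_{a(x)}(tw')\le\beta$. Then (2) at $x+tw'$ yields
$$\operatorname{dist}[w,Z_{x,t}]\le\beta+c(\beta+\omega(t))^{1/k}.$$

Both $Z_{x,t}$ and $T_{a(x)}$ contain $0$. It follows that $\operatorname{dist}[w,Z_{x,t}]\to\operatorname{dist}[w,T_{a(x)}]$ uniformly in $x\in\Omega$ and $w\in\mathscr B_{1/2}$. By rescaling $t$, the same holds for $w$ in any bounded set. In particular, $T(x)=T_{a(x)}$. Being a uniform limit of continuous functions, $\operatorname{dist}[w,T(x)]$ is continuous in $(x,w)\in\Omega\times\mathbb R^n$. Taking $\Omega:=\{x,x_1,x_2,\dots\}$ proves (3). □

In particular, every $T(x)$ is semialgebraic and has a well-defined dimension.

**Theorem 1** *Under (A), the sets $X_S$ form a finite partition of $X$ into locally closed sets. On each of them, $T(x)$ is continuous in the Painlevé–Kuratowski sense. Near each of its points, $X_S$ is contained in a $C^1$ submanifold $M$ with $T_M(x)=\operatorname{lin}T(x)$ for all nearby $x\in X_S$.*

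*Proof* The set $X_S$ is locally closed because $X$ and $S$ are, and $a(\cdot)$ is continuous. Continuity of $T$ was shown in the preceding proof.

Let $x_i\ne y_i$ be points of $X_S$ that converge to $x\in X_S$. Put $t_i:=\|y_i-x_i\|$, and suppose that $v_i:=(y_i-x_i)/t_i\to v$. Since $y_i+t_iw=x_i+t_i(v_i+w)$, two applications of (3) give $\operatorname{dist}[w,T(x)]=\operatorname{dist}[v+w,T(x)]$ for all $w$. Thus,
$$\text{every limit of unit secants of }X_S\text{ at }x\in X_S\text{ belongs to }\operatorname{lin}T(x). \tag{4}$$

Fix $\bar x\in X_S$ and put $L:=\operatorname{lin}T(\bar x)$. By (4), a small compact neighborhood of $\bar x$ in $X_S$ is the graph of a Lipschitz mapping $\varphi:E\to L^\perp$ on a compact set $E\subset L$. By Lemma 4 (a), $\operatorname{lin}T(\xi+\varphi(\xi))$ is the graph of a linear mapping $\Lambda(\xi):L\to L^\perp$ that is continuous in $\xi\in E$. Compactness and (4) imply
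$$\|\varphi(\xi')-\varphi(\xi)-\Lambda(\xi)(\xi'-\xi)\|=o(\|\xi'-\xi\|)$$
uniformly on $E$. Whitney's theorem [7, 3.1.14] gives a $C^1$ extension of $\varphi$ with derivative $\Lambda$ on $E$. Take its graph for $M$. □

*Remark 1* The argument for (4) is the cone-splitting principle of geometric measure theory, cf. [21]. For equations, a cover by countably many $C^1$ manifolds can also be extracted from the decomposition lemma of Morse [14]. Neither such a cover nor Theorem 1 bounds the measure of the solution set, or shows that this set contains a manifold.

### 3.2 Smooth Points of Maximal Dimension

We call a closed ball $B\subset U$ *$\delta$-small* if
$$c^k\|F^{(k)}(u)-F^{(k)}(u')\|\le\delta^k\qquad\forall u,u'\in B.$$
For any $\delta>0$, all balls in a sufficiently small neighborhood of a given point of $U$ are $\delta$-small.

Let $B$ be $\delta$-small, let $x\in\mathrm{SOL}\cap B$, and put $Y_x:=Y(a(x),(\delta/c)^k)$. For $x+h\in B$, Taylor's formula gives $\|F(x+h)-P_x(h)\|\le(\delta\|h\|/c)^k$. Together with (2), this yields, for $x+h\in B$,
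$$x+h\in\mathrm{SOL}\quad\Longrightarrow\quad h\in Y_x\quad\Longrightarrow\quad\operatorname{dist}[x+h,\mathrm{SOL}]\le2\delta\|h\|. \tag{5}$$

The next lemma is the key to the remaining results. It says that if the solution set looks more than $j$-dimensional in one small ball, then it has a tangent cone of dimension greater than $j$ nearby.

**Lemma 5** *There are $K\ge1$ and $\varepsilon_0\in(0,1)$, depending only on $k$ and $\Gamma$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $j\in\{0,\dots,n\}$. Let $B=\mathscr B_{5r}(z)$ be $(\varepsilon^2/2)$-small, and let $\dim T(y)\le j$ for all $y\in\mathrm{SOL}\cap B$. If $z\in A\subset\mathscr B_r(z)$ and $\operatorname{dist}[u,\mathrm{SOL}]\le\varepsilon r$ for all $u\in A$, then*
$$\nu(A,\varepsilon r)\le K\varepsilon^{-j}.$$

*Proof* Let $C_1$ serve in Lemma 2 for both families $\operatorname{cl}(s^{-1}Y(a,\kappa)\cap\mathscr B_1)$ and $T_a\cap\mathscr B_1$. Put $K_0:=12^nC_1$, and fix a positive $\varepsilon_0<(36^nC_1K_0)^{-1}$. Call a pair $(x,s)$ *thick* if $x\in\mathrm{SOL}$, $\mathscr B_{2s}(x)\subset B$, and
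$$\nu(\mathrm{SOL}\cap\mathscr B_s(x),\varepsilon s)>K_0\varepsilon^{-j}.$$

*Step 1: A thick pair $(x,s)$ yields a thick pair $(x',4\varepsilon s)$ with $\mathscr B_{8\varepsilon s}(x')\subset\mathscr B_{2s}(x)$.* Put $Z:=(\mathrm{SOL}-x)/s$ and $V:=\operatorname{cl}(s^{-1}Y_x\cap\mathscr B_1)$. By (5), $Z\cap\mathscr B_1\subset V$, and every point of $V$ is within $\varepsilon^2$ of $Z$. Lemma 2 gives $I$ with
$$K_0\varepsilon^{-j}<\nu(V,\varepsilon)\le C_1\mu_I(V)\varepsilon^{-|I|}.$$
As $\mu_I(V)\le2^n$, this forces $|I|\ge j+1$. Hence
$$\nu(V,2\varepsilon^2)\ge\mu_I(V)(4\varepsilon^2)^{-|I|}\ge\frac{\varepsilon^{-j-1}}{4^nC_1}\,\nu(V,\varepsilon).$$
So the intersection $V'$ of $V$ with some ball of radius $\varepsilon$ satisfies $\nu(V',2\varepsilon^2)\ge\varepsilon^{-j-1}/(4^nC_1)$.

Choose $\zeta\in Z$ within $\varepsilon^2$ of $V'$. Every point of $V'$ is within $\varepsilon^2$ of $Z':=Z\cap\mathscr B_{4\varepsilon}(\zeta)$. Therefore,
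$$\nu(Z',4\varepsilon^2)\ge9^{-n}\nu(Z',\varepsilon^2)\ge9^{-n}\nu(V',2\varepsilon^2)\ge\frac{\varepsilon^{-j-1}}{36^nC_1}>K_0\varepsilon^{-j}.$$
Take $x':=x+s\zeta$. The inclusion of balls follows from $1+\varepsilon^2+8\varepsilon<2$.

*Step 2: No pair is thick.* Otherwise, Step 1 gives thick pairs $(x_i,s_i)$ whose balls $\mathscr B_{2s_i}(x_i)$ shrink to a point $y\in\mathrm{SOL}\cap B$. We have $\mathscr B_{s_i}(x_i)\subset\mathscr B_{3s_i}(y)$. For large $i$, every point of $s_i^{-1}(\mathrm{SOL}-y)\cap\mathscr B_3$ is within $\varepsilon/2$ of $T(y)\cap\mathscr B_3$. Since $T(y)=T_{a(y)}$ has dimension at most $j$, Lemma 2 gives the contradiction
$$K_0\varepsilon^{-j}<\nu(T(y)\cap\mathscr B_1,\varepsilon/6)\le12^nC_1\varepsilon^{-j}.$$

*Step 3: The bound for $A$.* Choose $x\in\mathrm{SOL}$ within $\varepsilon r$ of $z$. Then $\mathscr B_{4r}(x)\subset B$, and every point of $A$ is within $\varepsilon r$ of $\mathrm{SOL}\cap\mathscr B_{2r}(x)$. As $(x,2r)$ is not thick, $\nu(A,3\varepsilon r)\le K_0\varepsilon^{-j}$. The claim follows with $K:=7^nK_0$. □

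**Lemma 6** *Let $x\in X$, $w\in T(x)$ and $j\ge1$, and suppose that $\dim(T(x)\cap\mathscr B_s(w))\ge j$ for all $s>0$. Then*
$$\operatorname{dist}\big[x+tw,\{y\in X\mid\dim T(y)\ge j\}\big]=o(t)\quad\text{as }t\searrow0.$$

*Proof* Fix $s>0$ and put $A_0:=T(x)\cap\mathscr B_s(w)$. We have $\mu_I(A_0)>0$ for some $I$ with $|I|=j$. So there is $\varepsilon\le\varepsilon_0$ with $\nu(A_0,\varepsilon s)>K\varepsilon^{1-j}$. For small $t$, the ball $\mathscr B_{5ts}(x+tw)$ is $(\varepsilon^2/2)$-small, and by (3) every point of $x+tA_0$ is within $\varepsilon ts$ of $\mathrm{SOL}$. By Lemma 5, this ball contains a solution $y$ with $\dim T(y)\ge j$. Since $s$ was arbitrary, the claim follows. □

**Theorem 2** *Assume (A), and let $F$ be of class $C^\ell$ with $k\le\ell\le\infty$. Let $O\subset U$ be an open set that meets $\mathrm{SOL}$, and put $d:=\max\{\dim T(x)\mid x\in\mathrm{SOL}\cap O\}$. Then $O$ contains a solution near which $\mathrm{SOL}$ is a $d$-dimensional submanifold of class $C^{\ell-k+1}$. In particular, the points near which $\mathrm{SOL}$ is a $C^{\ell-k+1}$ submanifold form a dense open subset of $X$.*

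*Proof* If $d=0$, all solutions in $O$ are isolated. So let $d\ge1$, and let $W$ be the closure in $O$ of $\{x\in X\cap O\mid\dim T(x)=d\}$.

The finitely many sets $W\cap X_S$ cover $W$, so one of them is somewhere dense in $W$. Being locally closed, it contains a nonempty relatively open subset $W'$ of $W$. By Lemma 4 (a) and the definition of $W$, we have $\dim T(x)=d$ on $W'$.

Let $x\in W'$. The points at which $T(x)$ has local dimension $d$ form a set of dimension $d$, and by Lemma 6 they belong to $T_W(x)$. By (4), $T_W(x)\subset\operatorname{lin}T(x)$. Hence $\operatorname{lin}T(x)$ has dimension $d$. Any $w\in T(x)\setminus\operatorname{lin}T(x)$ would give a subset $\operatorname{lin}T(x)+\mathbb R_+w$ of $T(x)$ of dimension $d+1$. So $T(x)$ is a $d$-dimensional subspace, and
$$T_W(x)=T(x)=\operatorname{lin}T(x)\qquad\forall x\in W'. \tag{6}$$

Fix $\bar x\in W'$. By Theorem 1, $W$ lies near $\bar x$ in a $d$-dimensional $C^1$ manifold $M$. In a chart of $M$, it becomes a relatively closed subset of an open set in $\mathbb R^d$, whose tangent cone is $\mathbb R^d$ at each of its points. Such a subset is open. Indeed, at a point nearest to a nearby point of the complement, the tangent cone would lie in a halfspace. Thus $W=M$ near $\bar x$.

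Suppose that there are solutions $z_i\to\bar x$ outside $W$. Let $x_i\in W$ be nearest to $z_i$, and put $t_i:=\|z_i-x_i\|$. Along a subsequence, $(z_i-x_i)/t_i$ converges to a unit normal $v$ to $M$ at $\bar x$. But (3) gives $v\in T(\bar x)=T_M(\bar x)$, a contradiction. Hence $\mathrm{SOL}=M\subset X_S$ near $\bar x$.

Finally, write $M$ locally as the graph of a $C^1$ mapping $\varphi$. The mapping $u\mapsto(u,P_u)$ is defined on all of $\mathbb R^n$ and is of class $C^{\ell-k}$. By (6) and Lemma 4 (a), we therefore have $\varphi'(\xi)=\Psi(\xi,\varphi(\xi))$ locally, with $\Psi$ of class $C^{\ell-k}$. Induction gives $\varphi\in C^{\ell-k+1}$. □

### 3.3 Covering by Finitely Many Lipschitz Graphs

Smooth points need not carry all of the measure (Example 4), so Theorem 2 does not bound the size of the solution set. The following theorem does. Its constants depend neither on $F$ nor on $c$.

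**Theorem 3** *There are $\delta>0$ and $N\in\mathbb N$, depending only on $k$ and $\Gamma$, with the following property. Assume (A), let $\mathscr B_{11r}(\bar u)$ be $\delta$-small, and let $d\in\{0,\dots,n\}$ satisfy $\dim T(x)\le d$ for all solutions $x$ in this ball. Then $\mathrm{SOL}\cap\mathscr B_r(\bar u)$ is covered by at most $N$ $d$-dimensional $N$-Lipschitz graphs.*

*Proof* It suffices to treat each $d$ separately, and $d=n$ is trivial. Let $d<n$, and write $h=(h',h'')\in\mathbb R^d\times\mathbb R^{n-d}$. Put $p:=d(n-d)$, and identify $[0,1]^p$ with the set of $d\times(n-d)$ matrices $\Lambda$ with entries in $[0,1]$. For $p=0$, this is a single point of measure one. Define $\pi_\Lambda h:=h'+\Lambda h''$, so that $\|\pi_\Lambda\|\le n+1$.

*Step 1: Choice of constants.* For a parameter $b=(a,\kappa,r,\varepsilon)$, put
$$\Theta(b,\Lambda):=\{\|h\|\mid h\in Y(a,\kappa),\ 0<\|h\|\le2r,\ \|\pi_\Lambda h\|\le\varepsilon\|h\|\}.$$
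By (S3), these sets have at most $D$ components, for some $D$. Let $\mathscr S$ be the semialgebraic set of those $b$ for which $\Theta(b,\Lambda)$ contains an interval $[\theta,2\theta]$ for every $\Lambda\in[0,1]^p$. Choose such a $\theta=\theta(b,\Lambda)$ semialgebraically, and let $\gamma$ be given by Lemma 1 (b).

Since $\varepsilon$ is part of the parameter, $D$ and $\gamma$ do not depend on it. We can thus fix $\varepsilon>0$ with
$$\varepsilon\le\min\{\varepsilon_0,1/(4n+8)\},\qquad C_nK\varepsilon<\gamma^p/4, \tag{7}$$
where $C_n$ is the dimensional constant in Step 2. Put $\delta:=\varepsilon^2/2$ and $E:=\mathrm{SOL}\cap\mathscr B_r(\bar u)$.

*Step 2: For $x\in E$, the parameter $b(x):=(a(x),(\delta/c)^k,r,\varepsilon)$ is not in $\mathscr S$.* Suppose it is. Take a cube $Q$ as in Lemma 1 (b), and put $s:=2\inf_Q\theta(b(x),\cdot)$. Then $0<s\le2r$, and
$$[\tfrac34s,s]\subset\Theta(b(x),\Lambda)\qquad\forall\Lambda\in Q. \tag{8}$$
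We have $\mathscr B_{5s}(x)\subset\mathscr B_{11r}(\bar u)$. By (5), Lemma 5 applies to $x+(Y_x\cap\mathscr B_s)$. So $s^{-1}Y_x\cap\mathscr B_1$ is covered by at most $K\varepsilon^{-d}$ balls $\mathscr B_\varepsilon(w_i)$. By (8), each $(\Lambda,t)\in Q\times[\frac34,1]$ satisfies, for some $i$,
$$\big|\|w_i\|-t\big|\le\varepsilon,\qquad\|w_i'+\Lambda w_i''\|\le(n+2)\varepsilon. \tag{9}$$

If (9) holds for such a pair, then $\frac12\le\|w_i\|\le(n+2)\varepsilon+(n+1)\|w_i''\|$, so $\|w_i''\|\ge1/(4n+4)$. For fixed $i$, (9) therefore confines $t$ to an interval of length $2\varepsilon$, and each of the $d$ rows of $\Lambda$ to a slab of width at most $8(n+1)(n+2)\varepsilon$. The corresponding pairs $(\Lambda,t)$ have measure at most $C_n\varepsilon^{d+1}$, with $C_n$ depending only on $n$. Summation over $i$ gives $\gamma^p/4\le C_nK\varepsilon$, contrary to (7).

*Step 3: Construction of the graphs.* By Step 2, each $x\in E$ has a matrix $\Lambda(x)$ for which $\Theta(b(x),\Lambda(x))$ contains no interval $[\theta,2\theta]$. Each of the at most $D$ components of this set is then contained in an interval of that form.

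Fix a finite $(\varepsilon/2)$-net of $[0,1]^p$ in the operator norm. For $\Lambda$ in the net, put $E_\Lambda:=\{x\in E\mid\|\Lambda(x)-\Lambda\|\le\varepsilon/2\}$. If $x,y\in E_\Lambda$ are distinct and $\|\pi_\Lambda(y-x)\|\le\frac\varepsilon2\|y-x\|$, then (5) gives $\|y-x\|\in\Theta(b(x),\Lambda(x))$. Hence Lemma 3 applies with $\sigma=\varepsilon/2$. It splits $E_\Lambda$ into a bounded number of sets on which
$$\|\pi_\Lambda(y-x)\|\ge\tfrac\varepsilon4\|y-x\|.$$
Each of these is the graph of a $(4n+4)/\varepsilon$-Lipschitz mapping over a subset of the $d$-dimensional space $(\ker\pi_\Lambda)^\perp$. Kirszbraun's theorem [7, 2.10.43] extends this mapping to the whole subspace. □

The three theorems combine as follows.

**Corollary 1** *Let $F$ be of class $C^k$, let $\operatorname{gph}\Gamma$ be closed and semialgebraic, and let $F+\Gamma$ be metrically subregular of order $1/k$ at $u^*\in\mathrm{SOL}$. Put $E_r:=\mathrm{SOL}\cap\mathscr B_r(u^*)$ and*
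$$d:=\lim_{r\searrow0}\ \max_{x\in E_r}\dim T(x).$$
*There are $N$ and $C$, depending only on $k$ and $\Gamma$, such that for all small $r>0$:*

*(a) $E_r$ contains a $d$-dimensional $C^1$ submanifold and is covered by at most $N$ $d$-dimensional $N$-Lipschitz graphs.*

*(b) The topological, Hausdorff and box dimensions of $E_r$ equal $d$, and*
$$0<\mathcal H^d(E_r)\le Cr^d,\qquad\nu(E_r,s)\le C(r/s)^d\quad\forall s\in(0,r].$$

*(c) $T(x)$ is a $d$-dimensional subspace for all $x\in E_r$ outside a set of Hausdorff dimension at most $d-1$ (which is empty if $d=0$).*

*Proof* Shrink $U$ so that $\max_{x\in X}\dim T(x)=d$. Then (a) follows from Theorems 2–3, and (b) follows from (a). If $T(x)$ is not a $d$-dimensional subspace, then $\dim\operatorname{lin}T(x)<d$, as in the proof of (6). So (c) follows from Theorem 1. □

*Remark 2* For subanalytic sets, finite covers by Lipschitz graphs are classical, see, e.g., [12]. For smooth functions that vanish to finite order, zero sets have locally finite $\mathcal H^{n-1}$ measure [3], and quantitative versions are given in [16]. Such estimates do not detect the dimension of a solution set of higher codimension. They also do not cover components of $F$ that are flat at $u^*$, which (A) permits.

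*Remark 3* Sets that are approximated at all locations and scales by a class of model sets are studied in [1,2], where upper bounds on the dimension are obtained by iterating covering estimates. Applied to (5), such an iteration loses a constant factor at every step, and so gives no bound on the measure. The proof of Theorem 3 avoids this loss because one semialgebraic set $Y_x$ describes the solution set around $x$ at all scales simultaneously.

### 3.4 Sharpness

The first three examples concern the assumptions.

*Example 1* Let $F(u):=u^4\sin(1/u)$, $F(0):=0$, and $\Gamma\equiv\{0\}$. Then $F$ is twice differentiable with locally bounded second derivative. For small $u\ne0$, put $\beta:=\operatorname{dist}[1/u,\pi\mathbb Z]\le\pi/2$. We have $\operatorname{dist}[u,\mathrm{SOL}]\le2u^2\beta$ and $|F(u)|\ge2\beta u^4/\pi$. So (2) holds near $0$ with $k=2$ and $c=\pi$. Here $T(0)=\mathbb R$, while $\mathrm{SOL}$ is countably infinite near $0$. Thus continuity of $F''$ cannot be dropped. □

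*Example 2* Let $A\subset\mathbb R^n$ be any nonempty closed set, and let $\Delta$ be its regularized distance [18, Chapter VI, Theorem 2]. This function is comparable to $\operatorname{dist}[\cdot,A]$ and smooth off $A$, with $|\partial^\alpha\Delta|\le C_\alpha\operatorname{dist}[\cdot,A]^{1-|\alpha|}$. For $F:=\Delta^s$ and $\Gamma\equiv\{0\}$, we get $\mathrm{SOL}=A$ and an error bound with exponent $1/s$. Moreover, $|\partial^\alpha F|\le C'_\alpha\operatorname{dist}[\cdot,A]^{s-|\alpha|}$ off $A$. Hence $F$ is of class $C^{k-1,1}$ for $s=k$, and of class $C^k$ for $s>k$. □

*Example 3* Convexity cannot replace semialgebraicity. For any nonempty compact $A\subset\mathbb R^n$, put $F(u):=(u,\|u\|^2)$ and $\Gamma\equiv-\operatorname{conv}F(A)$. The affine function $(y,s)\mapsto s-2\langle u,y\rangle+\|u\|^2$ vanishes at $F(u)$ and is at least $\operatorname{dist}[u,A]^2$ on $\operatorname{conv}F(A)$. Therefore,
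$$\operatorname{dist}[u,A]^2\le\sqrt{1+4\|u\|^2}\,\operatorname{dist}[0,F(u)+\Gamma(u)].$$
So $\mathrm{SOL}=A$, and (2) holds locally with $k=2$. □

The next two examples show that, even for $C^\infty$ data and $k=2$, the solution set does not share all properties of semialgebraic sets.

*Example 4* Let $g\in C^\infty(\mathbb R)$ vanish exactly on a Cantor set $A$ of positive length. Put $F(t,y):=y(y-g(t))$ and $\Gamma\equiv\{0\}$. Then (2) holds with $k=2$ and $c=1$. The solution set is the union of the $t$-axis and the graph of $g$. It is not a $C^1$ manifold near any point of $A\times\{0\}$. Thus the smooth points in Theorem 2 need not have full measure. □

*Example 5* For $t\ne0$, put $e(t):=\exp(-1/t^2)$, $z:=y-\sin(1/t)$, and
$$F(t,y):=e(t)\,\big(z-e(t),\,-z-e(t)\big).$$
With $F(0,y):=0$, this mapping is of class $C^\infty$. Let $\Gamma\equiv\{v\in\mathbb R^2\mid\min\{v_1,v_2\}\le0\}$, which is polyhedral. The nonsolutions are the points with $t\ne0$ and $|z|<e(t)$. Their residual is $e(t)(e(t)-|z|)\ge(e(t)-|z|)^2$, so (2) holds with $k=2$ and $c=1$.

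We have $T(0)=\mathbb R^2$. Yet a continuous path of solutions that starts at the origin and stays in $\{|y|<\frac12\}$ cannot leave the line $t=0$, since it would have to cross the curve $z=0$. Thus tangents need not be realized by arcs of solutions. □

## 4 Application: Nonisolated Solutions of Variational Problems

### 4.1 Complementarity Systems

Let $\mathrm{SOL}$ be the solution set of
$$G(u)\ge0,\qquad H(u)\ge0,\qquad G(u)^\top H(u)=0,$$
where $G,H:\mathbb R^n\to\mathbb R^q$.

**Corollary 2** *Let $G,H$ be of class $C^2$, and suppose that*
$$\operatorname{dist}[u,\mathrm{SOL}]\le c\sqrt{\|\min\{G(u),H(u)\}\|}$$
*for all $u$ near $u^*\in\mathrm{SOL}$. Then the conclusions of Corollary 1 hold, with constants that depend only on $n$ and $q$. In particular, either $u^*$ is isolated, or each of its neighborhoods contains a $C^1$ manifold of solutions of dimension at least $\dim T(u^*)\ge1$.*

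*Proof* Put $F:=(G,H)$, $\Gamma_0:=\{(v,w)\mid\min\{v,w\}=0\}$, and $\Gamma\equiv-\Gamma_0$. The componentwise minimum is $1$-Lipschitz and vanishes on $\Gamma_0$. Hence $\|\min\{G(u),H(u)\}\|\le\operatorname{dist}[F(u),\Gamma_0]$, and (2) holds with $k=2$. □

*Remark 4* An explicit formula for the cones $T(x)$, and a sufficient condition for the error bound, are given in [10, Theorem 7]. To find $d$, the formula must also be evaluated at solutions near $u^*$. For instance, $u_1^2+u_2^2-u_3^4=0$ satisfies the square-root error bound and has $d=2$ at the origin, although $T(0)$ is a line.

### 4.2 Minimizers under Hölder Growth

**Corollary 3** *Let $f:\mathbb R^n\to\mathbb R$ be of class $C^k$, and let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and semialgebraic. Suppose that $f+g$ attains a finite minimum $\alpha$ at $u^*$, and that for some $\sigma>0$ and all $u$ near $u^*$,*
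$$f(u)+g(u)-\alpha\ge\sigma\operatorname{dist}[u,\operatorname{argmin}(f+g)]^k.$$
*Then the conclusions of Corollary 1 hold for $\operatorname{argmin}(f+g)$.*

*Proof* Take $F:=f-\alpha$, and let $\operatorname{gph}\Gamma$ be the epigraph of $g$. Then $\operatorname{dist}[0,F(u)+\Gamma(u)]=f(u)+g(u)-\alpha$, so the growth condition is (2). □

*Remark 5* For $k=2$ and $g=0$, the minimizers are known to form a $C^1$ manifold near $u^*$ [17]. This fails for higher orders of growth, as $f(u)=u_1^2u_2^2$ shows, and in the presence of constraints. Corollary 3 covers both situations, provided that the constraint set is semialgebraic.

### 4.3 Perturbed Generalized Equations

Let $\mathrm{SOL}(v)$ be the solution set of $0\in F_v(u)+\Gamma(u)$, where $v$ ranges over a metric space $V$ and $\operatorname{gph}\Gamma$ is closed and semialgebraic. We assume that $F_v(u)$ and its $u$-derivatives up to order $k$ are continuous in $(v,u)$.

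**Theorem 4** *In the setting of this subsection, suppose that (2) holds for every $F_v$, with the same $c$ and $U$. Then the Hausdorff dimension of $\mathrm{SOL}(v)\cap U$, taken to be $-\infty$ for the empty set, is lower semicontinuous in $v$.*

*Proof* By Theorems 1–2, this dimension equals the largest dimension of a tangent cone at a solution in $U$. Let it be $d\ge0$ at $\bar v$. For $u\in\mathrm{SOL}(\bar v)\cap U$, the error bound gives
$$\operatorname{dist}[u,\mathrm{SOL}(v)]\le c\|F_v(u)-F_{\bar v}(u)\|^{1/k}. \tag{10}$$
This settles the case $d=0$.

For $d\ge1$, fix $\varepsilon\le\varepsilon_0$ with $(2\varepsilon)^{-d}>K\varepsilon^{1-d}$. By Theorem 2, $\mathrm{SOL}(\bar v)$ is a $d$-dimensional $C^1$ manifold near one of its points $z\in U$. For small $r$, the projection of $A:=\mathrm{SOL}(\bar v)\cap\mathscr B_r(z)$ to the tangent space contains a ball of radius $r/2$. Hence $\nu(A,\varepsilon r)\ge(2\varepsilon)^{-d}$.

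Take $r$ so small that $\mathscr B_{5r}(z)$ is $(\varepsilon^2/2)$-small for all $v$ near $\bar v$. By (10), every point of $A$ is within $\varepsilon r$ of $\mathrm{SOL}(v)$ when $v$ is close enough to $\bar v$. Lemma 5 then shows that $\mathrm{SOL}(v)$ has a tangent cone of dimension at least $d$ at some point of $U$. □

For canonical perturbations, the uniform error bound is Hölder metric regularity. It turns out that this property rules out solution sets of excess dimension.

**Corollary 4** *Let $F$ be of class $C^k$, and let $\operatorname{gph}\Gamma$ be closed and semialgebraic of dimension $e$ with $m\le e\le m+n$. Suppose that, for open sets $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$,*
$$\operatorname{dist}[u,(F+\Gamma)^{-1}(v)]\le c\cdot\operatorname{dist}[v,F(u)+\Gamma(u)]^{1/k}\qquad\forall(u,v)\in U\times V.$$
*Then each $\bar u\in U$ has a neighborhood in which, for every $v\in V$, the set $(F+\Gamma)^{-1}(v)$ is covered by at most $N$ $N$-Lipschitz graphs of dimension $e-m$. Here $N$ depends only on $k$ and $\Gamma$.*

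*Proof* The set $\operatorname{gph}\Gamma$ is a countable union of compact sets of finite $\mathcal H^e$ measure, and $(u,y)\mapsto F(u)+y$ is Lipschitz on each of them. By Eilenberg's inequality [7, 2.10.25], almost every fiber of this mapping has $\sigma$-finite $\mathcal H^{e-m}$ measure. Hence $(F+\Gamma)^{-1}(v)$ has Hausdorff dimension at most $e-m$ for a dense set of $v$. Theorem 4 with $F_v:=F-v$ extends this bound, within $U$, to all $v\in V$. By Theorem 2, the tangent cones obey the same bound. Now apply Theorem 3, noting that $\delta$-smallness does not depend on $v$. □

If $\Gamma$ is the normal cone mapping of a nonempty closed convex semialgebraic set, then $e=m=n$. For the corresponding variational inequalities with $C^k$ data, metric regularity of order $1/k$ thus implies that there are locally at most $N$ solutions, uniformly in the perturbation.

## Conclusion

For $C^k$ data and a closed semialgebraic set-valued part, an error bound with exponent $1/k$ forces the solution set to have, locally, an integer dimension, positive finite measure in that dimension, and a dense set of smooth points. The dimension can be read off from the zeros of $k$th-order contingent derivatives at nearby solutions. The proofs rest on (5), which compares the solution set at all small scales around a solution with one member of a fixed semialgebraic family. The examples show that the smoothness and the exponent are matched sharply. They also show the limits of the conclusions: smooth points need not have full measure, and tangents need not be realized by arcs.
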